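# Final Ranks under Elimination and Rescoring: Two Races and Many Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regatta is normally decided by the sum of the ranks of each boat. We ask what the final ranks become if the boat with the worst score is sent home, the races are rescored without it, and this is repeated to the end. The races are independent uniform permutations. For a fixed number $n_r\ge 30$ of races and a number of boats tending to infinity, we prove that the percentage final rank converges to a deterministic function of the percentage ranks in the races. Up to factors depending only on $n_r$, this function is governed by the *product* of the ranks, with exceptionally good results discounted. As the leading fraction of the fleet shrinks to zero, its logarithmic ranks approach an optimal strategy of the Colonel Blotto game, and it becomes almost disjoint from the usual leading fraction. The case of two races is solved exactly for any number of boats. For $3\le n_r\le 29$ we prove the limit law only for an initial stage of the elimination.

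## 1 Introduction

Desbois, Ouvry and Polychronakos [1] studied regattas in which equally good boats are classified by their score, the sum of their ranks in several races. They obtained the final rank as a function of the score, through a gaussian law for many races and an exact formula for two. The latter was related to Eulerian and Stirling numbers in [2]. At the end of [1] they mention Arrow's theorem, which takes a concrete form here: the order of two leading boats depends on how many hopeless boats happened to finish between them.

An obvious remedy is to remove the last boat, recompute all ranks and scores, and iterate. In voting theory this is Baldwin's rule [3]. Its axioms [4] and its computational complexity [5, 6] have been studied, and the simulations of [6], with many voters, find it close to the ordinary ranking. We know of no limit law for it with a fixed number of races and many boats. The difficulty is that every removal changes all the remaining scores.

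We show that for $n_r\ge30$ the survivors of a large fleet always form a self-consistent group: they are the boats that score best against the survivors themselves. This gives the limit law (19), the product formula (21) and the Blotto law (22). For two races we find the elimination order and the final rank distribution exactly. For the other race numbers the result is partial.

## 2 Basic setup

There are $n_b$ boats and $r=n_r$ races. As in [1], the ranks $n_{i,k}$ in race $k$ form a uniform random permutation, and the races are independent. Boat $i$ is represented by its percentage ranks
$$x^i=(n_{i,1},\dots,n_{i,r})/n_b\in[0,1]^r .$$
When $j$ boats remain, they are ranked from $1$ to $j$ in each race, in their original order. A boat with the largest sum of these ranks is removed and receives the final rank $m_i=j$. Ties may be broken in any way.

For instance, let three boats finish in the order $ABC$ three times and $BCA$ twice. The scores of $A,B,C$ are $9,8,13$, so $B$ would normally win. Once $C$ is removed, $A$ and $B$ have scores $7$ and $8$, and $A$ wins.

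For a finite signed measure $\nu$ on the cube, put
$$s_\nu(x)=\frac12\sum_{k=1}^r\int \operatorname{sgn}(x_k-y_k)\,\nu(dy).$$
If $\nu$ gives mass $1/n_b$ to each of $j$ remaining boats, the score of one of them is $r(j+1)/2+n_b\,s_\nu(x^i)$. For general $x$, $s_\nu(x)$ is the centered score of a virtual boat placed at $x$. We write $s_S$ when $\nu$ is the volume measure on a set $S$. We will constantly use the antisymmetry
$$\int s_\nu\,d\mu=-\int s_\mu\,d\nu,\qquad \int s_\nu\,d\nu=0. \tag{1}$$

## 3 The limit of many boats

In this section $r\ge3$ is fixed. The letter $K$ denotes constants whose value may change.

### 3.1 Self-consistent fleets

Call a set $S$ of volume $t>0$ *self-consistent* if $S=\{s_S\le C\}$ for some constant $C$. For $t=1$ we take $C=r/2$. The uniform law on such a set is a version, with capped density, of the maximal lotteries of Kreweras and Fishburn [7]. A different dynamics leading to those lotteries is studied in [8].

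There is at most one self-consistent set of each volume. Indeed, if $S'$ has volume $t$ and differs from $S$ by more than a null set, then $\int_{S'}s_S>\int_S s_S=0$. If $S'$ were self-consistent too, we would also have $\int_S s_{S'}>0$, against (1). We denote this set by $S_t$ when it exists.

By uniqueness $S_t$ is symmetric in the coordinates. Let $F$ be the distribution function of one coordinate of a uniform point of $S_t$. Then $s_{S_t}=t\,(\sum_kF(x_k)-r/2)$, so
$$S_t=\Big\{\sum_kF(x_k)\le c\Big\},\qquad r/2\le c\le r ,$$
where the lower bound comes from (1). Since $F(x)\le x/t$, every slice $x_1=\text{const}$ of $S_t$ contains a cube of side $t/2r$. Hence
$$tF'\ge (t/2r)^{r-1}. \tag{2}$$
Thus $Q=F^{-1}$ is Lipschitz, and $q=Q'$ is a probability density on $[0,1]$. Let $H_j$ be the distribution function of the convolution power $q^{*j}$. The slice at $x$ has area $tF'(x)=H_{r-1}(c-F(x))$, that is,
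$$q(u)\,H_{r-1}(c-u)=t,\qquad 0\le u\le1. \tag{3}$$
Conversely, a bounded probability density solving (3) gives a self-consistent set of volume $t$, by the same computation.

By (3), $q$ is nondecreasing and $C^1$. We put
$$\ell(u)=\frac{q'(u)}{q(u)}=(\ln H_{r-1})'(c-u),\qquad \lambda=\int_0^1\ell=\ln\frac{q(1)}{q(0)} .$$
Since $q\ge e^{-\lambda}$ and $c\ge r/2$,
$$t=H_r(c)\ge\tfrac12e^{-r\lambda}. \tag{4}$$

For $t$ bounded away from $0$, the solutions $q$ are uniformly bounded and uniformly Lipschitz, by (2) and (3). Limits of solutions are solutions. Uniqueness therefore shows that $c$, and $q$ in the uniform norm, are continuous in $t$ on any interval where $S_t$ exists.

The rescored percentage ranks $u_k=F(x_k)$ of a uniform point of $S_t$ are each uniform on $[0,1]$. Their joint density is
$$t^{-1}\,q(u_1)\cdots q(u_r)\quad\text{on}\quad \sum_k u_k\le c. \tag{5}$$
Its logarithm is a sum of functions of one variable. By Gibbs' inequality, as in [9], it has the largest entropy among densities on this domain with uniform marginals.

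The boundary $\Sigma=\{s_{S_t}=C\}$ carries the measure
$$\sigma=\delta(s_{S_t}-C)\,dx=t^{-1}\prod_kq(u_k)\;\delta\Big(\sum_ku_k-c\Big)\,du .$$
By (3), its marginal density in each $u_k$ is $\ell$, so its total mass is $\lambda$. We will show that the elimination stays self-consistent as long as one of the following holds:

**(a)** $\lambda<2/(r-2)$;

**(b)** there is a continuous $\phi>0$ on the cube such that $\phi+s_{\phi\sigma}$ is constant on $\Sigma$.

Condition (b) says that one can peel off a thin layer, distributed as $\phi\sigma$, so that to first order the new boundary is a level set of the new score.

### 3.2 Limits of the elimination

The ranks can be generated from independent uniform finishing times, so the empirical measure of the $x^i$ tends to the volume measure in probability. It is therefore enough to treat deterministic sequences of regattas with this convergence. Take a subsequence along which the sets $\{(x^i,m_i/n_b)\}$ converge in Hausdorff distance to a compact set $Z$. This set projects onto the whole cube. Let $\tau(x)=\min\{t:(x,t)\in Z\}$.

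A boat that beats another in every race outlasts it. So $(x,t),(y,t')\in Z$ and $y_k<x_k$ for all $k$ imply $t'\le t$. On each line parallel to $(1,\dots,1)$, all but countably many fibers of $Z$ are then single points. Hence the empirical measure of the pairs $(x^i,m_i/n_b)$ converges to the image of the volume under $x\mapsto(x,\tau(x))$. It follows that $T_t=\{\tau<t\}$ has volume $t$, and that the centered scores against the last $tn_b+o(n_b)$ survivors converge uniformly to $s_t:=s_{T_t}$.

For $t>0$ define
$$C(t)=\sup_{T_t}s_t,\qquad w_t=C(t)-s_t,\qquad \hat T_t=\{w_t\ge0\}\supset T_t .$$
The removed boat has the largest score, so
$$w_t(x)\le0\quad\text{for }(x,t)\in Z. \tag{6}$$
Moreover $|s_t-s_{t'}|\le r|t-t'|/2$ and $T_t=\bigcup_{t'<t}T_{t'}$. Therefore
$$w_{t'}\le w_t+r(t-t')\ \text{ for }t'<t,\qquad w_{t'}\to w_t\ \text{ uniformly as }t'\uparrow t. \tag{7}$$

The set $\hat T_t\setminus T_t$ consists of boats that have been removed but would now make the cut. Call $t$ *good* if this set is null. In that case $\hat T_t=S_t$. The value $t=1$ is good. If all $t>t_0$ are good, with $t_0>0$, then so is $t_0$, because (7) and (2) give $\operatorname{vol}\hat T_{t_0}\le t+K(t-t_0)$.

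### 3.3 Stability of self-consistency

We now prove the following.

*Let $t_0$ be good, and let $S_{t_0}$ satisfy (a) or (b). Then all $t<t_0$ close to $t_0$ are good. For almost all of them the left derivative $\partial_tw_t$ is positive on $\Sigma_t=\{w_t=0\}$.*

Here $o(1)$ refers to $t\uparrow t_0$, and $F,c,\Sigma,\sigma$ are those of $S_{t_0}$.

**The boundary measure.** By (6) and (7), up to null sets,
$$\{w_{t_0}>o(1)\}\subset T_t\subset S_{t_0}.$$
The slice areas of $T_t$, which are the derivatives $\partial s_t/\partial x_k$, thus lie between $H_{r-1}(c-F(x_k)-o(1))$ and $H_{r-1}(c-F(x_k))$. They converge uniformly and stay bounded below.

If $f$ is a product of continuous functions of one coordinate, the image of $f\,dx$ under $s_t$ is, up to translation, a convolution of $r$ bounded compactly supported functions. Each of them converges in $L^2$ as $t\uparrow t_0$. The image therefore has a continuous density, which converges uniformly. By approximation the same holds for every continuous $f$.

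Consequently $\sigma_t=\delta(w_t)\,dx$ is a well-defined measure on $\Sigma_t$. Its marginals have bounded densities, and $\sigma_t\to\sigma$ weakly. A partition of unity gives, for continuous $f,\theta$ and $\eta\downarrow0$,
$$\frac1\eta\int f\,\big(\mathbf 1_{w_t\ge0}-\mathbf 1_{w_t\ge\eta\theta+o(\eta)}\big)\,dx\longrightarrow\int f\theta\,d\sigma_t . \tag{8}$$

**The removal rate.** The function $C(t)+rt/2$ is monotone, and $t\mapsto\int_{T_t}f$ is Lipschitz for each continuous $f$. Using a countable dense family of $f$, we see that for almost every $t$ the derivative $C'=C'(t)$ exists and $\eta^{-1}\mathbf 1_{T_t\setminus T_{t-\eta}}dx$ converges weakly to a probability measure $\mu$. Fix such a $t$. For $x\in T_t\setminus T_{t-\eta}$, (6) gives
$$0\le w_t(x)\le w_t(x)-w_{\tau(x)}(x). \tag{9}$$
The right side is $O(\eta)$, so $\mu$ is bounded by a multiple of $\sigma_t$. Its marginals have no atoms, and the marginal distribution functions converge uniformly. Hence, uniformly on the cube,
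$$w_{t-\eta}=w_t-\eta\theta+o(\eta),\qquad \theta=C'-s_\mu .$$
Inserting this in (9) and using (8), we get $\mu=\rho\,\sigma_t$ with $0\le\rho\le\max(\theta,0)$. With (1), this gives
$$\rho(\theta-\rho)\ge0,\qquad C'=\int\theta\,d\mu\ge\int\rho^2d\sigma_t . \tag{10}$$

**The defect.** Take $\phi=1$ in case (a) and the given $\phi$ in case (b). Put
$$V(t)=\int_{\hat T_t\setminus T_t}\phi\,dx .$$
By (7), $V(t)+Kt$ is nondecreasing on a left neighborhood of $t_0$. By (8), almost everywhere,
$$V'=\int\phi\,(\theta-\rho)\,d\sigma_t . \tag{11}$$
It suffices to prove, for almost every $t$ near $t_0$, the implication
$$V'\le0\ \Longrightarrow\ \theta>0\text{ on }\Sigma_t. \tag{12}$$
Indeed, $\theta>0$ gives $\rho\le\theta$, so (11) and (12) show that $V'\ge0$ in all cases. Then $0\le V(t)\le V(t_0)-\int_t^{t_0}V'\le0$. So $V$ vanishes, and (12) gives $\theta>0$.

In case (a), of two distinct points of $\Sigma_t$ each is ahead of the other in some race. Hence $s_\mu\le(r-2)/2$ on $\Sigma_t$. By (10) and the Cauchy–Schwarz inequality, $C'\ge1/\sigma_t(\Sigma_t)>(r-2)/2$. Thus $\theta>0$.

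In case (b) we use antisymmetry to cancel a quadratic term, an idea familiar from fictitious play in zero-sum games [10]. We may assume $\lambda>0$, since otherwise (a) applies. Put $\tilde\phi=\phi/\int\phi\,d\sigma_t$ and $\nu=\tilde\phi\,\sigma_t$. By (b) there is a constant $b$ with $\tilde\phi+s_\nu=b+o(1)$ uniformly on $\Sigma_t$. Integration against $\nu$ gives $b=\int\tilde\phi^2d\sigma_t+o(1)$. On $\Sigma_t$ we have
$$\theta-\tilde\phi=C'-b-s_{\mu-\nu}+o(1). \tag{13}$$
Integrate (13) against $\mu-\nu$, which has total mass zero and total variation at most $2$. By (1) we get $\int(\theta-\tilde\phi)(\rho-\tilde\phi)\,d\sigma_t=o(1)$, or equivalently
$$\int\tilde\phi\,(\theta-\rho)\,d\sigma_t=\int\rho(\theta-\rho)\,d\sigma_t+\int(\rho-\tilde\phi)^2d\sigma_t+o(1).$$
If $V'\le0$, this and (10) force $\int(\rho-\tilde\phi)^2d\sigma_t=o(1)$. Then $s_{\mu-\nu}=o(1)$ uniformly, and (10) gives $C'\ge b-o(1)$. Now (13) yields $\theta\ge\tilde\phi-o(1)>0$. This proves (12).

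### 3.4 Convergence of the final ranks

Let $0\le t_*<1$. Suppose that (a) or (b) holds at every $t_0>t_*$ such that all of $[t_0,1]$ is good. By Sections 3.2 and 3.3, every $t>t_*$ is then good. Each $S_t$ is the closure of its interior, hence of $T_t$, so these sets increase with $t$.

In fact $w_{t_0}>0$ on $S_{t'}$ for $t_*<t'<t_0$. Otherwise some $x\in S_{t'}$ has $w_{t_0}(x)=0$. Since $x\neq(1,\dots,1)$, it is a limit of points outside $S_{t_0}$. Then $w_t(x)=0$ for all $t\in[t',t_0]$, which contradicts $\theta>0$.

Define
$$R(x)=\inf\{t>t_*:\ x\in S_t\},$$
and let $(x,t)\in Z$. For $t'>\max(t,t_*)$ we have $x\in T_{t'}\subset S_{t'}$. For $t_*<t'<t$, (6) and the previous paragraph give $x\notin S_{t'}$. Hence $\max(t,t_*)=R(x)$. The graph of $R$ is thus compact, so $R$ is continuous. Since $R$ does not depend on the subsequence,
$$\max_i\big|\max(m_i/n_b,\,t_*)-R(x^i)\big|\longrightarrow0\quad\text{in probability}. \tag{14}$$

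## 4 Large race number: the case $n_r\ge30$

We now verify (b) at every stage. This requires the log-concavity of $H_{r-2}$, which is not automatic, since $q$ itself turns out to be log-*convex*. We use the standard facts that convolutions and distribution functions of log-concave densities are log-concave, and that a log-concave density of variance $v$ is bounded by $v^{-1/2}$ (see [11]).

### 4.1 Log-concavity of convolution powers

Let $q$ be a positive $C^2$ density on $[0,1]$ such that $\ell=q'/q$ satisfies
$$-\tfrac1{20}\le\ell'\le\tfrac{19}{20}. \tag{15}$$
We show that $q^{*j}$ *is log-concave for all* $j\ge2$. It is enough to treat $f_2=q^{*2}$ and $f_3=q^{*3}$. The computations use the distributional derivative $\ell q+q(0)\delta_0-q(1)\delta_1$ of $q$.

For $0<z<1$, let $\langle\cdot\rangle$ be the average for the symmetric density $\gamma(u)=q(u)q(z-u)/f_2(z)$ on $[0,z]$. Differentiating once on each factor gives
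$$(\ln f_2)''=\operatorname{Cov}\big(\ell(u),\ell(z-u)\big)+2\gamma(0)\big(\ell(z)-\langle\ell\rangle\big)-\gamma(0)^2 .$$
By (15), the covariance is at most $\operatorname{Var}(u)/20\le1/80$, and $2(\ell(z)-\langle\ell\rangle)\le19/20$. Also $(\ln\gamma)''\ge-1/10$ and $\gamma(0)=\gamma(z)$. So $\gamma\le e^{1/80}\gamma(0)$, whence $\gamma(0)>0.98$. Therefore $(\ln f_2)''<0$. The range $1<z<2$ follows by reflecting $q$. At $z=1$ the derivative $f_2'$ jumps by $-2q(0)q(1)$. Thus $f_2$ is log-concave.

The function $f_3$ is $C^1$. For $z\in(0,3)\setminus\{1,2\}$, take now $\gamma(u)=q(u)f_2(z-u)/f_3(z)$ on $[0,1]$. The function $\kappa(u)=(\ln f_2)'(z-u)$ is nondecreasing on the support of $\gamma$. We have
$$\frac{f_3'}{f_3}=\langle\kappa\rangle=\langle\ell\rangle+\gamma(0)-\gamma(1),\qquad 
\frac{f_3''}{f_3}=\langle\ell\kappa\rangle+\gamma(0)\kappa(0)-\gamma(1)\kappa(1),$$
where an endpoint term is absent if $\gamma$ vanishes there. With $\Gamma=\int_0^a\gamma$, it follows that
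$$(\ln f_3)''=\int\Big[\operatorname{Cov}(\ell,\mathbf 1_{u>a})-\gamma(0)(1-\Gamma)-\gamma(1)\Gamma\Big]\,d\kappa(a).$$
By (15) the covariance is at most $\Gamma(1-\Gamma)$. By the Cauchy–Schwarz inequality, the bracket is then nonpositive as soon as
$$J:=\big(\sqrt{\gamma(0)}+\sqrt{\gamma(1)}\big)^2\ge1 .$$
For constant $q$ one has $J\ge2$. Indeed $J=2/z$ for $z<1$, and symmetrically for $z>2$. In between, $J=(1+2y)/(\frac12+y^2)$ with $y=\sqrt{(z-1)(2-z)}\le\frac12$.

For general $q$, the difference between $\ln q$ and its tangent at $1/2$ has oscillation at most $1/8$. So $q(u_1)q(u_2)q(u_3)$ varies by a factor at most $e^{3/8}$ on the section $u_1+u_2+u_3=z$ of the cube. Hence $J\ge2e^{-3/8}>1$, and $f_3$ is log-concave.

### 4.2 A self-improving bound

Let $r\ge30$ and $n=r-1$, and suppose that a solution of (3) satisfies (15). Then $H_n$ is log-concave, so $\ell'\ge0$. We show next that $\ell'<0.93$.

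Fix $u_0\in[0,1]$, and put $z_0=c-u_0$ and $h=\ell(u_0)$. If $h=0$, then $z_0\ge n$ and $\ell'(u_0)=0$. Otherwise define the probability densities
$$p(u)\propto e^{-hu}q(u),\qquad g(z)\propto e^{-hz}H_n(z).$$
The density $g$ is the convolution of $p^{*n}$ with an exponential law of rate $h$. It is log-concave and $g'(z_0)=0$. Its maximum is thus at $z_0$, and $\ell'(u_0)=-g''(z_0)/g(z_0)$.

We have $1\le p(u)/p(u_0)\le e^{(u-u_0)^2/2}$ and $\int_0^1e^{u^2/2}du<6/5$. Hence $5/6\le p\le e^{1/2}$. The variance of $p$ is at most $\frac56\cdot\frac1{12}+\frac16\cdot\frac14=\frac19$. As $p$ is convex on $[0,1]$, its total variation on the line is at most $4e^{1/2}<7$. Its Fourier transform therefore obeys
$$|\hat p(\omega)|\le\frac16+\frac56\left|\frac{\sin(\omega/2)}{\omega/2}\right|,\qquad |\hat p(\omega)|\le\frac7{|\omega|}.$$
For $|\omega|\ge5$ the first bound is at most $1/2$. For $|\omega|\le5$ it is at most
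$$1-\frac{5\omega^2}{144}+\frac{\omega^4}{2304}\le 1-\frac{\omega^2}{30}+\frac{\omega^4}{1800}-\frac{\omega^6}{162000}\le e^{-\omega^2/30}.$$

Any density of variance $v$ has maximum at least $(12v)^{-1/2}$. Fourier inversion now gives
$$\ell'(u_0)\le\frac{\sqrt{12\,(n/9+h^{-2})}}{2\pi}\int\frac{\omega^2\,|\hat p(\omega)|^n}{\sqrt{1+\omega^2/h^2}}\,d\omega . \tag{16}$$
The function $y\mapsto y/\sqrt{1+y/h^2}$ is concave. So Jensen's inequality gives, with $v=n/15$,
$$\frac1{2\pi}\int\frac{\omega^2e^{-v\omega^2/2}}{\sqrt{1+\omega^2/h^2}}\,d\omega\le\frac1{v\sqrt{2\pi(v+h^{-2})}} .$$
The range $|\omega|\le5$ thus contributes at most $15\sqrt{10/\pi}/n$ to (16). For $|\omega|\ge5$ we use $|\hat p|^n\le2^{4-n}(7/\omega)^4$ and $(n/9+h^{-2})/(1+\omega^2/h^2)\le n/9$. Altogether,
$$\ell'(u_0)\le\frac{26.8}{n}+\sqrt n\,2^{12-n}<0.93\qquad(n\ge29).$$

Now let $S_t$ exist for all $t\in[t_0,1]$. The densities $q$ are monotone and uniformly bounded, so $|\hat q(\omega)|\le K/|\omega|$. By Fourier inversion and the continuity of $(q,c)$, the function $\ell'$ is continuous and depends continuously on $t$ in the uniform norm. It vanishes at $t=1$, and we have just seen that it cannot reach either bound in (15). On the whole interval, therefore,
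$$0\le\ell'<1,\qquad q^{*j}\text{ is log-concave for all }j\ge2. \tag{17}$$

### 4.3 The limit law

We deduce (b) from (17). Under (5), the pair $(u_1,u_2)$ has density $t^{-1}q(u_1)q(u_2)H_{r-2}(c-u_1-u_2)$. Since $H_{r-2}$ is log-concave, the conditional law of $u_2$ decreases with $u_1$ in likelihood ratio. The operator
$$Lf(u)=-(r-1)\,\langle f(u_2)\mid u_1=u\rangle$$
thus preserves nondecreasing functions.

On the functions of zero mean in $L^2[0,1]$, $L$ is compact and self-adjoint. For such $f\ne0$,
$$r\,(f,f-Lf)=\operatorname{Var}\sum_kf(u_k)>0 .$$
The inequality is strict because the support of (5) contains $[0,1]\times[0,1/2r]^{r-1}$. The top $\Lambda$ of the spectrum therefore lies in $[0,1)$.

Take $f=\ell-\lambda$, which is nondecreasing with zero mean. Two nondecreasing functions are nonnegatively correlated, so $(f,L^jf)\ge0$ for all $j$. Taking $j$ large and odd shows that $f$ has no spectral component below $-\Lambda$. Hence $\psi=-\sum_{j\ge0}L^jf$ converges in $L^2$ to a nonincreasing function. Add a constant to $\psi$ so that $\int q\psi=0$. Then, for some constant $\alpha$,
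$$\psi-L\psi+\ell=\alpha. \tag{18}$$
Define
$$\epsilon(u)=\frac1{q(u)}\int_0^uq\psi,\qquad \phi=1+\sum_k\epsilon(u_k).$$
We have $\epsilon(0)=\epsilon(1)=0$, and $\epsilon\ge0$ because $\psi$ is nonincreasing. So $\phi\ge1$.

The marginal density of $\phi\sigma$ at $u$ is
$$\ell(1+\epsilon)+(r-1)\frac{q(u)}t\int_0^1q(v)\epsilon(v)H_{r-2}'(c-u-v)\,dv=\ell+\ell\epsilon-L\psi=\alpha-\epsilon'.$$
Here we integrated by parts, and then used (18) and $\epsilon'=\psi-\ell\epsilon$. It follows that $\phi+s_{\phi\sigma}=\alpha\sum_ku_k+\text{const}$, which is constant on $\Sigma$. This is (b).

Section 3.4 now applies with $t_*=0$, and we obtain our main result.

*For each fixed $n_r\ge30$, the self-consistent sets $S_t$ exist for all $0<t\le1$ and increase with $t$. The function $R(x)=\inf\{t:x\in S_t\}$ is continuous. As $n_b\to\infty$, however ties are broken,*
$$\max_i\Big|\frac{m_i}{n_b}-R(x^i)\Big|\longrightarrow0\quad\text{in probability}. \tag{19}$$

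### 4.4 The leading boats

We now make $R$ explicit up to constants. The sign $\asymp$ means equality within positive factors depending only on $r$.

By (4), $\lambda\to\infty$ as $t\to0$. By continuity, $\xi=e^{-\lambda}$ takes every value in $(0,1]$. By (17), $|\ell-\lambda|\le1$. So for large $\lambda$ we have $q(u)\asymp\lambda\,\xi^{1-u}$ and $Q(u)\asymp\xi^{1-u}-\xi$.

Under (5), the variable $D=c-\sum_ku_k\ge0$ has mean $c-r/2$. Its density is
$$\asymp t^{-1}\lambda^r\xi^{r-c}\,e^{-\lambda D}B(c-D),$$
where $B\le1$ is the density of a sum of $r$ independent uniform variables. For $1/\lambda\le D\le2/\lambda$ one has $B(c-D)\ge\lambda^{1-r}/(r-1)!$. The probability that $D>y$ is therefore at most $K\lambda^{r-1}e^{-\lambda y}$, and so $c\to r/2$. But then $B(c-D)\asymp1$ for $D\le1$. We conclude that
$$c-\frac r2\asymp\frac1\lambda,\qquad t\asymp\lambda^{r-1}\xi^{r/2},\qquad \xi^{\,r-\sum_kF(x_k)}\asymp\prod_k(x_k+\xi). \tag{20}$$

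Order the results of a boat as $x_{(1)}\le\dots\le x_{(r)}$, and define
$$\Pi(x)=\max_{0\le j<r/2}\big(x_{(j+1)}\cdots x_{(r)}\big)^{r/(r-2j)},\qquad 
\Psi(y)=y\sum_{j=0}^{r-1}\frac{(-\ln y)^j}{j!}.$$
The term $j=0$ of $\Pi$ is the plain product of the ranks, and the other terms discard the $j$ *best* results. The concave function $\Psi$, with $\Psi(0)=0$, is the distribution function of a product of $r$ independent uniform variables. By (20), $t\asymp\Psi(\xi^{r/2})$.

If $x\in S_t$ with $t$ small, (20) gives $\xi^jx_{(j+1)}\cdots x_{(r)}\le K\xi^{r/2}$ for every $j$. Hence $\Pi(x)\le K\xi^{r/2}$ and $\Psi(\Pi(x))\le Kt$.

For the converse, note that $F(y)\le y/q(0)\le Ky/(\lambda\xi)$. By (20) there is thus a constant $a>0$ with $rF(a\xi)\le c-r/2$ for all large $\lambda$. Suppose that $\Pi(x)\le\beta\,\xi^{r/2}$ with $\beta\le1$, and let $j$ be the number of coordinates of $x$ below $a\xi$. If $j\ge r/2$, then $\sum_kF(x_k)\le c$ at once. If $j<r/2$, then
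$$\xi^{\,r-\sum_kF(x_k)}\le K\xi^j\,\Pi(x)^{1-2j/r}\le K\beta^{1/r}\xi^{r/2}.$$
For a small enough constant $\beta$ this gives $\sum_kF(x_k)\le r/2$. In both cases $x\in S_t$, so $R(x)\le K\Psi(\xi^{r/2})$.

Each of these two bounds is trivial outside the small range in which it was derived. Therefore, *for $n_r\ge30$, uniformly on the cube,*
$$R(x)\asymp\Psi\big(\Pi(x)\big). \tag{21}$$
For example, a boat with the same small percentage rank $y$ in every race normally finishes at $(ry)^r/r!$. After rescoring it finishes at $\asymp y^r\ln^{r-1}(1/y)$.

Next, choose a point uniformly in $S_t$ and write $x_k=t^{a_k}$. For each $u>0$ we have $\ln Q(u)/\ln t\to2(1-u)/r$ as $t\to0$. The $u_k$ are uniform, and $\sum_k u_k=c-D\to r/2$ in probability. Hence, *for $n_r\ge30$, as $t\to0$,*
$$\text{each }a_k\text{ tends in law to the uniform law on }[0,2/r],\qquad \sum_ka_k\to1\text{ in probability}. \tag{22}$$
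Allocations with these two properties are the classical optimal strategies of the Colonel Blotto game, in which two players each divide a unit budget among $r$ battlefields [12].

In the ordinary ranking, the leading fraction $t\le1/r!$ is the simplex $\sum_kx_k\le(r!\,t)^{1/r}$. On it all $a_k\ge1/r-o(1)$. Together with $\sum_ka_k\to1$ this would force $a_1\to1/r$. By (22), the two leading groups, each of volume $t$, thus have an intersection of volume $o(t)$.

The gaussian law of [1] is recovered if instead $r\to\infty$ at fixed $t<1$. Indeed, (17) gives, with an absolute constant $K$,
$$\lambda t=q^{*r}(c)\le\sqrt{12/r}\,\max q\le K(1+\lambda)/\sqrt r .$$
So $\lambda=O(r^{-1/2})$ and $F(x)-x=O(r^{-1/2})$. On the cube, $\sum_k(F(x_k)-x_k)$ then has bounded variance, whereas $\sum_kx_k$ is asymptotically gaussian with variance $r/12$. Hence $S_t$ differs from the ordinary leading group by a set of vanishing volume.

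## 5 Small race number: the case $n_r=2$

Two races can be treated exactly. In a fleet of $j$ boats, let $d^-$ be the number of boats ahead of a given boat in both races, and $d^+$ the number behind it in both. Its score is
$$2+2d^-+(j-1-d^--d^+)=j+1+d^--d^+ .$$
A boat with maximal $d^-$ has $d^+=0$, since a boat behind it in both races would have a larger $d^-$. The boats of worst score are therefore exactly those with maximal $d^-$. Removing one of them changes no other $d^-$.

Thus *the boats are eliminated in decreasing order of the number $d_i$ of boats that beat them in both of the original races.*

Label the boats by their rank in the first race. The $d_i$ then form an inversion table (Lehmer code) of the second race. As is classical, they are independent, and $d_i$ is uniform on $\{0,\dots,i-1\}$.

Following [1], add a virtual boat. It is now specified by a number $1\le d\le n_b$, and its final rank is $m=1+\#\{i:d_i<d\}$. Independence gives
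$$\sum_mP_d(m)\,z^{m-1}=z^d\prod_{i=d+1}^{n_b}\frac{i-d+dz}{i}.$$
In terms of unsigned Stirling numbers of the first kind,
$$P_d(m)=\frac{d!}{n_b!}\left[{n_b-d+1\atop m-d}\right]d^{\,m-d-1},\qquad d+1\le m\le n_b+1. \tag{23}$$
The mean and the variance are
$$\langle m\rangle=1+d+\sum_{i=d+1}^{n_b}\frac di,\qquad(\Delta m)^2=\sum_{i=d+1}^{n_b}\frac di\Big(1-\frac di\Big).$$

For many boats, $d_i/n_b-x_1^ix_2^i\to0$ uniformly in $i$, in probability. So (19) holds for two races, and (21) becomes an equality:
$$R(x)=x_1x_2\,\big(1-\ln(x_1x_2)\big). \tag{24}$$
All boats with the middle score $x_1+x_2=1$ normally finish halfway down the fleet. After rescoring, their percentage ranks spread from $0$ to $(1+\ln4)/4\simeq0.597$. The worst outcome goes to the boat that was in the middle of both races.

## 6 The case $3\le n_r\le29$

Here we have only a partial result. Let $t_*$ be the infimum of the $t$ such that, throughout $[t,1]$, the self-consistent sets exist and satisfy (a). Since $\lambda=0$ at $t=1$, Section 3.3 and continuity give $t_*<1$, while (4) gives $t_*>0$. The limit law (14) holds with this $t_*$.

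The value $t_*$ is good by Section 3.2. It has $\lambda=2/(r-2)$, since otherwise Section 3.3 would extend the interval. For three races, we thus follow the elimination until the survivors are $e^2$ times denser at the head of a race than at its tail.

The full law (19) would follow from condition (b) for the solutions of (3). We expect this condition to hold, but the estimates of Section 4 do not prove it for these race numbers.

## 7 Conclusions

For two races, and for thirty or more, we have determined the final ranks of a large fleet under elimination with rescoring. Although every step uses only sums of ranks, the outcome is governed by products. This is exact in the limit for two races. For thirty or more it holds up to constant factors, with the best results discounted as in (21).

Several questions remain. The first is condition (b) for $3\le n_r\le29$. The second concerns the winner: (22) takes $n_b\to\infty$ before $t\to0$, and so does not describe the last few boats. It suggests, but does not prove, that the winner's ranks are spread between $n_b^{1-2/n_r}$ and $n_b$. Finally, for three or more races we do not know the fluctuations around $R$, which would give the analogue of the Kollines function of [1].
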